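# Metric Subregularity of Piecewise Linear Multifunctions with Integer Variables and Applications to Mixed-Integer Multiobjective Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study error bounds for a solvable piecewise linear inclusion with arbitrary real coefficients when finitely many variables must be integers. We characterize local and global metric subregularity in terms of asymptotic directions, and we show that a global error bound with any modulus implies a Lipschitz one. In particular, a feasible mixed-integer linear system has a global Lipschitz error bound if and only if the recession cone of its relaxation projects onto a rational cone in the space of integer variables. We then consider solvable finite dimensional multiobjective problems with a single-valued piecewise linear objective and a polyhedral ordering cone with nonempty interior. Their weak-Pareto solutions are always boundedly weak sharp, and they are globally weak sharp if the problem is linear with rational data. For real data the global property depends on Diophantine approximation: we give a linear biobjective problem with one irrational parameter that has this property exactly when the parameter is badly approximable.

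**Key words.** piecewise linearity, metric subregularity, mixed-integer programming, weak sharp minima, Diophantine approximation

**AMS subject classifications.** 90C11, 90C29, 90C31, 11J82

## 1. Introduction

The basic error bounds of polyhedral variational analysis place no restriction on the coefficients of the problem. Let $X,Y$ be Banach spaces. A multifunction $F:X\rightrightarrows Y$ is piecewise linear if its graph is a finite union of polyhedra, and it is linear if one polyhedron suffices. Given such an $F$ and finite unions of polyhedra $\Gamma\subset X$ and $E\subset Y$, put
$$\Omega:=F^{-1}(E)\cap\Gamma,\qquad r(x):=d(E,F(x))+d(x,\Gamma),\tag{1.1}$$
where $r(x)=\infty$ if $F(x)=\emptyset$, and suppose that $\Omega\ne\emptyset$.

If $F$ is linear and $\Gamma,E$ are polyhedra, Hoffman's theorem [11] gives $d(x,\Omega)\le\tau r(x)$ on $X$ for some constant $\tau$. Without convexity the inequality still holds wherever $r$ is small, a result going back to Robinson [15]. Zheng and Ng [21] proved that it holds on all of $X$ exactly when $r(x)\to\infty$ as $d(x,\Omega)\to\infty$. Related criteria for single-valued maps are given in [8, 10]. The hypothesis of the Zheng–Ng theorem contains no rate, yet its conclusion is a linear rate.

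We ask whether this phenomenon persists when some variables are integers. Let $T:X\to\mathbb R^p$ be a continuous linear map, typically the projection onto the integer variables, and give $\mathbb R^p$ the maximum norm $|\cdot|$. Put
$$\Lambda:=T^{-1}(\mathbb Z^p),\qquad \Sigma:=\Omega\cap\Lambda,\qquad R(x):=r(x)+d(Tx,\mathbb Z^p),\tag{1.2}$$
and assume that $\Sigma\neq\emptyset$. The residual $R$ is what one controls by imposing feasibility and integrality tolerances. By a *modulus* we mean a nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(t)\to0$ as $t\downarrow0$.

**Definition 1.1.** *$F$ is globally (resp., locally) metrically subregular for $(\Gamma,E,T)$ if there are $\tau,\eta>0$ such that*
$$d(x,\Sigma)\le\tau R(x)\tag{1.3}$$
*for all $x\in X$ (resp., for all $x$ with $R(x)<\eta$). It has a global error bound with modulus $\omega$ if $d(x,\Sigma)\le\omega(R(x))$ whenever $R(x)<\infty$.*

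None of the three theorems above extends as it stands. Consider the inequality $x_2\le\sqrt2\,x_1$ in two integer variables. It satisfies the coercivity condition
$$\lim_{d(x,\Sigma)\to\infty}R(x)=\infty,\tag{1.4}$$
by which we mean that $d(\cdot,\Sigma)$ is bounded on every sublevel set of $R$. Nevertheless, there are infeasible integer points with arbitrarily small residual.

The classical mixed-integer theory excludes such examples by assuming rational coefficients. Under that assumption, Meyer [13] described the feasible set, and Blair and Jeroslow [1] and Cook, Gerards, Schrijver, and Tardos [5] obtained sensitivity estimates with an additive constant. Stein [19] studied error bounds for roundings of relaxed solutions. Rationality of the recession cone appears in the work of Dey and Morán [7] on polyhedrality of integer hulls. We know of no earlier characterization of (1.3) for real data, even for a single system of linear inequalities.

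We also study the problem
$$C-\min f(x)\quad\text{subject to}\quad x\in\Gamma,\ \ Tx\in\mathbb Z^p,\tag{1.5}$$
where $f$ is a single-valued piecewise linear map between finite dimensional spaces and $C$ is a polyhedral cone with nonempty interior. Its weak sharp minimum property is (1.3) with $F=f$ and with $E$ the set of optimal values, which need no longer be a finite union of polyhedra. Without integer variables this property is studied in [6, 12, 20, 21]. In that case it holds globally for weak-Pareto solutions of every solvable linear problem.

Section 2 collects the tools that we need. In section 3 we characterize local and global metric subregularity (Theorems 3.1 and 3.2). Arithmetic enters these criteria only through exact rational relations, and a global error bound with any modulus implies (1.3). For a linear system the criterion is that $T$ maps the recession cone of $\Omega$ onto a rational cone (Theorem 3.3). A corresponding rationality condition remains necessary without convexity (Theorem 3.4).

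In section 4 we assume that (1.5) has a weak-Pareto solution. We prove the bounded weak sharp minimum property for all real data, and the coercivity criterion for rational data. We then show that the passage from an arbitrary modulus to a linear one, which is valid for one objective, fails for two. For a linear biobjective problem with an irrational parameter $\alpha$, we determine the best modulus near zero within a factor of eight (Theorem 4.4). The supremum of its Hölder exponents is $1/(\mu(\alpha)-1)$, where $\mu(\alpha)$ is the irrationality exponent.

## 2. Preliminaries

A polyhedron in a Banach space $Z$ is a set
$$P=\{z\in Z:\ \langle z_i^*,z\rangle\le c_i,\ i=1,\dots,k\}\tag{2.1}$$
with $z_i^*\in Z^*$ and $c_i\in\mathbb R$. If $P\neq\emptyset$, its recession cone $\operatorname{rec}P$ is obtained by replacing every $c_i$ by $0$. The projection on $X$ of a polyhedron in $X\times Y$ is a polyhedron [21, Lemma 2.2], so $\Omega$ is a finite union of polyhedra. We use standard facts on finite dimensional polyhedra [17] without comment.

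The theorems of Hoffman and Robinson will be needed in the following forms [21, Lemma 2.5 and Theorem 3.3(i)].

**Lemma 2.1.** *Given $z_1^*,\dots,z_k^*\in Z^*$, there is $c>0$ such that*
$$d(z,P)\le c\max_i\,[\langle z_i^*,z\rangle-c_i]_+$$
*for all $z\in Z$ and all $c_1,\dots,c_k$ for which the polyhedron (2.1) is nonempty.*

**Lemma 2.2.** *There are $\tau_0,\eta_0>0$ such that $d(x,\Omega)\le\tau_0r(x)$ whenever $r(x)<\eta_0$.*

**Definition 2.1.** *A subspace of $\mathbb R^p$ is rational if it is spanned by integer vectors. A cone is rational if it consists of the nonnegative combinations of finitely many integer vectors. The smallest rational subspace containing a set or vector $A$ is denoted by $\operatorname{rat}(A)$. For $w\in\mathbb R^p$ we put*
$$G(w):=\mathbb Z^p+\operatorname{rat}(w).$$

**Lemma 2.3.** *The following statements hold.*

(i) *If $M$ is a rational subspace, the distances between distinct cosets $z+M$, $z\in\mathbb Z^p$, have a positive lower bound. Thus $\mathbb Z^p+M$ is closed, and each coset is open in it.*

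(ii) *Given $w\in\mathbb R^p$, $g\in G(w)$, and $\varepsilon>0$, there is $\ell>0$ such that every closed interval of length $\ell$ contains a number $t$ with $d(g+tw,\mathbb Z^p)<\varepsilon$.*

(iii) *If $K$ is a nonempty convex cone in a finite dimensional space and $B$ is a linear map into $\mathbb R^p$, then $\operatorname{rat}(Bv)=\operatorname{rat}(BK)$ for some $v$ in the relative interior of $K$.*

*Proof.* For (i), write $M$ as the kernel of an integer matrix. This matrix sends distinct cosets to distinct integer vectors.

Kronecker's theorem [4, Chapter III] says that the image of $\mathbb Rw$ is dense in the compact group $G(w)/\mathbb Z^p$. By compactness, the image of some segment $[-\ell/2,\ell/2]w$ is $\varepsilon$-dense. All its translates are then $\varepsilon$-dense, which gives (ii).

There are only countably many rational subspaces $M$. If $M\not\supset BK$, then $B^{-1}(M)\cap\operatorname{span}K$ is a proper subspace of $\operatorname{span}K$. Countably many such subspaces cannot cover the relative interior of $K$, and (iii) follows. □

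The next lemma is a known principle for polyhedral multifunctions (cf. [16]). We include the short proof.

**Lemma 2.4.** *Let $X$ be finite dimensional, let $N$ be an affine subspace of $\mathbb R^p$, and let $\Theta\subset T^{-1}(N)$ be a finite union of polyhedra. Suppose that $T:\Theta\to N$ is an open map. Then there is $c>0$ such that, for all $x\in\Theta$ and $g\in N$, some $x'\in\Theta$ satisfies*
$$Tx'=g,\qquad\|x'-x\|\le c|g-Tx|.$$

*Proof.* Write $\Theta=\bigcup_i\Theta_i$ with polyhedra $\Theta_i$. Lemma 2.1 gives a constant $c$ such that
$$d(u,\Theta_i\cap T^{-1}(h))\le c|h-Tu|\qquad\text{for all } i,\ u\in\Theta_i,\ h\in T\Theta_i.\tag{2.2}$$
Put $g_s:=Tx+s(g-Tx)$. By compactness there is a largest $s\in[0,1]$ for which some $u\in\Theta$ satisfies $Tu=g_s$ and $\|u-x\|\le cs|g-Tx|$.

Suppose that $s<1$. A small neighborhood of $u$ meets only those $\Theta_i$ that contain $u$. By openness, $g_{s'}\in T\Theta_i$ for some such $i$ and some $s'\in(s,1]$. Then (2.2) contradicts the maximality of $s$. □

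The last lemma is used only for Theorem 4.3. A subset of $\mathbb R^k$ is called *definable* if it is described by a first-order formula built from linear inequalities with rational coefficients and the predicate "is an integer." Combining the decomposition theorem of [2] with the description of Presburger sets in [9] gives the following.

**Lemma 2.5.** *Every definable subset of $\mathbb R^k$ is a finite union of sets*
$$z+\mathbb Z_+w_1+\dots+\mathbb Z_+w_s+D,\tag{2.3}$$
*where $z,w_1,\dots,w_s\in\mathbb Z^k$ and $D\subset[0,1)^k$ is a nonempty set given by finitely many strict or nonstrict linear inequalities.*

## 3. Global metric subregularity with integer variables

Throughout this section $F,\Gamma,E,T$ are as in (1.1) and (1.2), and $\Sigma\ne\emptyset$. We fix a representation $\Omega=\bigcup_iP_i$ by finitely many nonempty polyhedra.

For $\Theta\subset X$ and $v\in X$, let
$$\Theta_v:=\{x\in X:\ x+tv\in\Theta\text{ for all sufficiently large }t\}.$$
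If $P$ is a nonempty polyhedron, then $P_v$ is empty unless $v\in\operatorname{rec}P$. In that case $P_v=P+\mathbb Rv$, and $P_v$ is defined by those inequalities of $P$ whose functionals vanish at $v$. Moreover, $\Omega_v=\bigcup_i(P_i)_v$. We also put
$$\mathcal K:=\{v\in X:\ r\text{ is bounded on }x+\mathbb R_+v\text{ for some }x\in X\}.$$

Our criteria use an openness condition and a half-line condition.

**(O)** For every $v\in X$, the map $T:\Omega_v\cap T^{-1}(G(Tv))\to G(Tv)$ is open in the relative topologies.

**(H)** For every $v\in\mathcal K$, there is $z\in\Lambda$ with $z+\mathbb R_+v\subset\Omega$.

Seen from a point moving to infinity in the direction $v$, the set $\Omega$ looks like $\Omega_v$, while the integer vectors accumulate at every point of $G(Tv)$. Condition (O) says that solutions can follow small displacements within $G(Tv)$. It holds trivially when there are no integer variables.

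Let $X_1$ be the intersection of $\ker T$ with the kernels of all functionals on $X$ that occur in the descriptions of $\operatorname{Gr}(F)$, $\Gamma$, and the $P_i$. This closed subspace has finite codimension, and all our data are invariant under translation by it. The quotient map onto $X/X_1$ is open and preserves distances to $X_1$-invariant sets. We may therefore assume in all proofs of this section that $X$ is finite dimensional.

**Lemma 3.1.** *The set $\mathcal K$ is a finite union of polyhedral cones, and there is $c>0$ such that $d(x,\mathcal K)\le c(1+r(x))$ for all $x\in X$.*

*Proof.* Write $\operatorname{Gr}(F)$, $\Gamma$, and $E$ as finite unions of nonempty polyhedra. To each triple $(\Pi,\Gamma',E')$ of pieces associate the polyhedral cone
$$D:=\operatorname{rec}\Pi\cap(\operatorname{rec}\Gamma'\times\operatorname{rec}E').$$
Let $\mathcal K'$ be the union of the projections of these cones on $X$. If $(v,w)\in D$ and $(x,y)\in\Pi$, then $r(x+tv)\le d(y,E')+d(x,\Gamma')$ for all $t\ge0$. Hence $\mathcal K'\subset\mathcal K$.

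If $r(x)<\infty$, there are a triple and a point $(x,y)\in\Pi$ with $d(y,E')+d(x,\Gamma')\le r(x)+1$. This point violates the homogeneous inequalities defining $D$ by at most a constant multiple of $1+r(x)$. Lemma 2.1 gives $d(x,\mathcal K')\le c(1+r(x))$.

Finally, let $r$ be bounded on $x+\mathbb R_+v$. Apply the last estimate to $x+tv$, divide by $t$, and let $t\to\infty$. This gives $v\in\mathcal K'$, so $\mathcal K=\mathcal K'$. □

We begin with the local property.

**Theorem 3.1.** *The following statements are equivalent:*

(i) *$F$ is locally metrically subregular for $(\Gamma,E,T)$;*

(ii) *$d(x_n,\Sigma)\to0$ whenever $R(x_n)\to0$;*

(iii) *condition* (O) *holds.*

*Proof.* Clearly (i) implies (ii).

(ii)⇒(iii). Fix $v\in X$ and $x\in\Omega_v$ with $Tx\in G(Tv)$. Let $\varepsilon>0$ satisfy $\varepsilon\|T\|<1/2$. By (ii), there is $\delta\in(0,1/2)$ such that $R(u)<\delta$ implies $d(u,\Sigma)<\varepsilon$. Let $g\in G(Tv)$ satisfy $|g-Tx|<\delta$. It suffices to find $x'\in\Omega_v$ with $Tx'=g$ and $\|x'-x\|\le\varepsilon$.

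By Lemma 2.3(ii), there are $t_n\to\infty$ and $z_n\in\mathbb Z^p$ with
$$g+t_nTv-z_n\to0.$$
For large $n$, the point $x_n:=x+t_nv$ lies in $\Omega$ and satisfies $|Tx_n-z_n|<\delta$. Hence there is $x_n'\in\Sigma$ with $\|x_n'-x_n\|<\varepsilon$. The integer vectors $Tx_n'$ and $z_n$ are at distance less than $1$, so they are equal.

After passing to a subsequence, all $x_n'$ lie in one $P_i$, and $x_n'-t_nv$ converges to some $x'$ with $\|x'-x\|\le\varepsilon$. Then $v=\lim x_n'/t_n\in\operatorname{rec}P_i$. Thus $x'$ lies in the closed set $P_i+\mathbb Rv\subset\Omega_v$, and $Tx'=\lim(z_n-t_nTv)=g$.

(iii)⇒(i). By Lemma 2.2, a point $x$ with small residual is within $\tau_0r(x)$ of some $\bar x\in\Omega$, and then $R(\bar x)\le(1+\tau_0\|T\|)R(x)$. It is therefore enough to prove the local estimate on $\Omega$. If it fails there, we can find $x_n\in\Omega$ and $z_n\in\mathbb Z^p$ with
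$$\varepsilon_n:=|Tx_n-z_n|\to0,\qquad d(x_n,\Sigma)>n\varepsilon_n.\tag{3.1}$$

We first choose a direction $v$ that describes $\Omega$ near $x_n$. Let $\mathcal A$ be the finite set of functionals defining the $P_i$. We may assume that $\langle a,x_n\rangle$ converges in $[-\infty,\infty]$ for every $a\in\mathcal A$. Split $\mathcal A$ into $\mathcal A_0,\mathcal A_+,\mathcal A_-$ according to whether the limit is finite, $+\infty$, or $-\infty$. Let $L:=\bigcap_{a\in\mathcal A_0}\ker a$, and write
$$x_n=y_n+l_n,$$
where $l_n\in L$ and $y_n$ lies in a fixed complement of $L$. The functionals in $\mathcal A_0$ separate the points of this complement, so $y_n$ converges to some $y$. The convex cone
$$\{v\in L:\ \langle a,v\rangle>0\ \ \forall a\in\mathcal A_+,\quad \langle a,v\rangle<0\ \ \forall a\in\mathcal A_-\}$$
is open in $L$ and contains $l_n$ for large $n$. By Lemma 2.3(iii), it contains a vector $v$ with
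$$M:=\operatorname{rat}(Tv)\supset TL.$$

For large $n$, the defining inequalities with functionals in $\mathcal A_-$ hold throughout the ball $B(x_n,1)$, and those with functionals in $\mathcal A_+$ fail throughout it. The description of $(P_i)_v$ therefore gives
$$\Omega\cap B(x_n,1)=\Omega_v\cap B(x_n,1),\qquad\Omega_v+L=\Omega_v.\tag{3.2}$$
In particular, $y_n\in\Omega_v$. We may assume that all $y_n$, and hence $y$, belong to the same $(P_i)_v$.

Put $g_n:=z_n-Tl_n$. Then $g_n\in G(Tv)$ and $|g_n-Ty_n|=\varepsilon_n$, so $g_n\to Ty$. By Lemma 2.3(i), $N:=Ty+M$ is an open subset of $G(Tv)$ that contains $g_n$ for large $n$. The polyhedron $(P_i)_v\cap T^{-1}(N)$ contains $y$. By Lemma 2.1, it also contains points $y_n'$ with $\|y_n'-y_n\|=O(\varepsilon_n)$.

By (O), Lemma 2.4 applies to $\Omega_v\cap T^{-1}(N)$. Since $|g_n-Ty_n'|=O(\varepsilon_n)$, we obtain $y_n''\in\Omega_v$ with
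$$Ty_n''=g_n,\qquad\|y_n''-y_n\|=O(\varepsilon_n).$$
By (3.2), $y_n''+l_n\in\Omega$ for large $n$. Also $T(y_n''+l_n)=z_n$. Thus $d(x_n,\Sigma)=O(\varepsilon_n)$, contradicting (3.1). □

We can now prove the main result of this section. For $T=0$, the equivalence of (i) and (iii) is the theorem of Zheng and Ng [21, Theorem 3.2].

**Theorem 3.2.** *The following statements are equivalent:*

(i) *$F$ is globally metrically subregular for $(\Gamma,E,T)$;*

(ii) *$F$ has a global error bound with some modulus;*

(iii) *conditions* (O) *and* (1.4) *hold;*

(iv) *conditions* (O) *and* (H) *hold.*

*Proof.* Clearly (i) implies (ii), and (ii) implies (iii) by Theorem 3.1.

(iii)⇒(iv). Let $v\in\mathcal K$. Since $R\le r+1/2$, the function $R$ is bounded on a half-line with direction $v$. By (1.4), there are $x_n\in\Sigma$ such that $x_n-nv$ is bounded. Some $P_i$ contains $x_n$ for infinitely many $n$, so $v\in\operatorname{rec}P_i$. Any of these $x_n$ can serve as $z$ in (H).

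(iv)⇒(i). By Theorem 3.1, there are $\tau,\eta>0$ such that (1.3) holds when $R(x)<\eta$. Let $I$ be the set of indices $i$ for which $P_i$ contains a point $u_i$ with $d(Tu_i,\mathbb Z^p)<\eta/2$. We claim that
$$\mathcal K\subset\bigcup_{i\in I}\operatorname{rec}P_i.\tag{3.3}$$
Indeed, let $v\in\mathcal K$ and take $z$ from (H). Some $P_i$ contains $z+tv$ for all large $t$. Then $v\in\operatorname{rec}P_i$, and $i\in I$ by Lemma 2.3(ii).

Fix $i\in I$, and let $v_1,\dots,v_s$ generate $\operatorname{rec}P_i$. Consider $v=\sum_kt_kv_k$ with all $t_k\ge0$. Lemma 2.3(ii) gives numbers $t_k'\in[t_k,t_k+\ell]$ such that
$$d(t_k'Tv_k,\mathbb Z^p)<\frac{\eta}{2s},$$
where $\ell$ does not depend on $v$. The point $u:=u_i+\sum_kt_k'v_k$ belongs to $P_i$ and satisfies $R(u)<\eta$. Consequently,
$$d(v,\Sigma)\le\|v-u\|+\tau\eta\le\|u_i\|+\ell\sum_k\|v_k\|+\tau\eta.$$

In view of (3.3), $d(\cdot,\Sigma)$ is bounded on $\mathcal K$. Lemma 3.1 now gives $d(x,\Sigma)\le c'(1+R(x))$ on $X$ for some $c'$. When $R(x)\ge\eta$, the right-hand side is at most $c'(1+1/\eta)R(x)$. Together with the local estimate, this proves (i). □

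For a single polyhedron, (O) has a simple meaning.

**Lemma 3.2.** *Let $P\subset X$ be a nonempty polyhedron, and put $K:=T(\operatorname{rec}P)$. If $K$ is rational, then* (O) *holds with $P$ in place of $\Omega$. The converse is true if $P\cap\Lambda\ne\emptyset$.*

*Proof.* Only vectors $v\in\operatorname{rec}P$ matter in (O). For such a vector, put $w:=Tv$ and let $K_w$ be the face of $K$ that has $w$ in its relative interior. The largest subspace contained in $K+\mathbb Rw$ is $\operatorname{span}K_w$.

If $K$ is rational, so are its faces. Hence
$$\operatorname{rat}(w)\subset\operatorname{span}K_w\subset T(\operatorname{rec}P+\mathbb Rv).$$
By Lemma 2.1, every $h\in\operatorname{rat}(w)$ equals $Tu$ for some $u\in\operatorname{rec}P+\mathbb Rv$ with $\|u\|\le c|h|$. Since $P_v+u\subset P_v$, condition (O) follows from Lemma 2.3(i).

Conversely, assume (O) and take $z\in P\cap\Lambda$. By Lemma 2.4,
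$$Tz+\operatorname{rat}(w)\subset T(P_v)=TP+\mathbb Rw.$$
The last polyhedron has recession cone $K+\mathbb Rw$. Therefore $\operatorname{rat}(w)\subset\operatorname{span}K_w$ for every $w\in K$. Applying Lemma 2.3(iii) to each face of $K$, we see that every face spans a rational subspace.

Now $K$ is generated by its lineality space together with one relative interior vector from each face of the next higher dimension. All these generators can be chosen rational. □

Condition (O) passes from the pieces $P_i$ to their union. We obtain a class of systems for which the results of Robinson and of Zheng and Ng remain valid without change.

**Corollary 3.1.** *Suppose that every cone $T(\operatorname{rec}P_i)$ is rational. Then $F$ is locally metrically subregular for $(\Gamma,E,T)$, and it is globally metrically subregular if and only if* (1.4) *holds. In particular, it is globally metrically subregular if $\Gamma$ is bounded.*

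For the last assertion, note that $\mathcal K$ and all the cones $\operatorname{rec}P_i$ equal $\{0\}$ when $\Gamma$ is bounded. We next determine exactly when Hoffman's bound survives.

**Theorem 3.3.** *Let $F$ be linear, let $\Gamma$ and $E$ be polyhedra, and suppose that $\Sigma\ne\emptyset$. The following statements are equivalent:*

(i) *$F$ is globally metrically subregular for $(\Gamma,E,T)$;*

(ii) *$d(x_n,\Sigma)\to0$ whenever $R(x_n)\to0$;*

(iii) *the cone $T(\operatorname{rec}\Omega)$ is rational.*

*Proof.* Here $\Omega$ is a polyhedron, and the proof of Lemma 3.1 shows that $\mathcal K\subset\operatorname{rec}\Omega$. Thus (H) holds with any $z\in\Sigma$. Apply Theorems 3.1 and 3.2 and Lemma 3.2. □

For a system $Ax\le b$, $Tx\in\mathbb Z^p$, the existence of an error bound is therefore independent of the feasible right-hand side $b$, although the constant may depend on $b$. One direction of Theorem 3.3 persists without convexity.

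**Theorem 3.4.** *If $F$ is globally metrically subregular for $(\Gamma,E,T)$, then $U:=T\mathcal K$ is a finite union of rational cones.*

*Proof.* We first show that
$$\text{for every }w\in U,\text{ the set }U\text{ contains a neighborhood of }w\text{ in }\operatorname{rat}(w).\tag{3.4}$$
Write $w=Tv$ with $v\in\mathcal K$, and take $z$ from (H). By (O) and Lemma 2.4, the set $Tz+\operatorname{rat}(w)$ is covered by the polyhedra $TP_i+\mathbb Rw$ with $v\in\operatorname{rec}P_i$. Hence $\operatorname{rat}(w)$ is covered by their recession cones $K_i+\mathbb Rw$, where $K_i:=T(\operatorname{rec}P_i)\subset U$. Near $w$, the set $K_i+\mathbb Rw$ coincides with $K_i$. This proves (3.4).

By Lemma 3.1, $U$ is a union of relatively open cells of a finite arrangement of linear hyperplanes. Call a cell of $U$ maximal if it lies in the closure of no other cell of $U$. The maximal cells are open in $U$, and their union is dense in $U$.

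Let $\sigma$ be a maximal cell, and choose $w\in\sigma$ with $\operatorname{rat}(w)=\operatorname{rat}(\sigma)$. By (3.4), the subspace $M:=\operatorname{span}\sigma$ equals $\operatorname{rat}(\sigma)$ and is thus rational. Let $\Delta$ be the interior of $U\cap M$ relative to $M$. Since $\sigma\subset\Delta$ and $\operatorname{cl}\Delta\subset U$, it suffices to prove that $\operatorname{cl}\Delta$ is a finite union of rational cones.

The boundary of $\Delta$ in $M$ is a union of cells. By (3.4), each of its points $w'$ satisfies $\operatorname{rat}(w')\ne M$. Lemma 2.3(iii) then places each boundary cell in a rational hyperplane of $M$. These hyperplanes cut $M$ into open chambers, each contained in $\Delta$ or disjoint from it. The closures of the chambers of the first kind are rational cones with union $\operatorname{cl}\Delta$. □

*Remark.* Neither rationality condition can replace (O) in general.

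For the equation $x_3=|x_2-\sqrt2x_1|$ with $x_1,x_2$ integer, rounding $x_1$ and $x_2$ proves (1.3). Yet the two pieces of $\Omega$ project onto irrational half-planes.

For the inequality $|x_2-\sqrt2x_1|\ge1$ in two integer variables, (H) holds and $T\mathcal K=\mathbb R^2$. Yet (O) fails at $v=(1,\sqrt2)$.

## 4. Weak sharp minima

We now consider (1.5) with $X=\mathbb R^n$ and $Y=\mathbb R^m$. The map $f:X\to Y$ is single valued and piecewise linear, hence Lipschitz. The set $\Gamma$ is a finite union of polyhedra, and $C$ is a polyhedral cone with nonempty interior. Put
$$A:=f(\Gamma\cap\Lambda),\qquad W:=Y\setminus(A+\operatorname{int}C).$$
The sets of weak-Pareto optimal values and weak-Pareto solutions are
$$V_w=A\cap W,\qquad S_w=f^{-1}(W)\cap\Gamma\cap\Lambda.\tag{4.1}$$
We assume throughout that $S_w\ne\emptyset$. The Pareto counterparts are $V:=\{y\in A:(y-C)\cap A=\{y\}\}$ and $S:=f^{-1}(V)\cap\Gamma\cap\Lambda$. Let
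$$R_w(x):=d(f(x),V_w)+d(x,\Gamma)+d(Tx,\mathbb Z^p).$$

We say that (1.5) has the *global weak sharp minimum property* if
$$d(x,S_w)\le\tau R_w(x)\tag{4.2}$$
holds on $X$ for some $\tau$. The *local* property requires (4.2) only where $R_w$ is below some positive constant. The *bounded* property requires it on each bounded set, with $\tau$ depending on the set. These properties do not depend on the choice of norms.

With one objective, $V_w$ is a single point, so Theorems 3.2 and 3.3 apply directly.

**Theorem 4.1.** *Let $m=1$ and $C=\mathbb R_+$. If $d(\cdot,S_w)\le\omega(R_w(\cdot))$ for some modulus $\omega$, then* (1.5) *has the global weak sharp minimum property. If $f$ is linear and $\Gamma$ is a polyhedron, this property holds if and only if the cone $T(\operatorname{rec}\Gamma\cap\ker f)$ is rational.*

With several objectives and real data, infinitely many integer vectors can contribute to a bounded part of $A$. The following lemma controls their accumulation. It is an elementary relative of results on closures of flows in tori [14]. We call a set *locally polyhedral* if its intersection with every compact box is a finite union of polyhedra.

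**Lemma 4.1.** *Let $P$ be a polyhedron in a finite dimensional space $Z$. Let $T:Z\to\mathbb R^p$ be linear, let $\Lambda=T^{-1}(\mathbb Z^p)$, and let $h:Z\to\mathbb R^m$ be affine. Then $\operatorname{cl}h(P\cap\Lambda)$ is locally polyhedral.*

*Proof.* Given a box, intersect $P$ with the preimage of a larger box that contains it in its interior. It then suffices to show that $\operatorname{cl}h(P\cap\Lambda)$ is a finite union of polyhedra when $h(P)$ is bounded. We use induction on $\dim P$. The cases $\dim P=0$ and $P\cap\Lambda=\emptyset$ are trivial.

Translate a point of $P\cap\Lambda$ to the origin and replace $Z$ by $\operatorname{span}P$, so that $\operatorname{int}P\ne\emptyset$. If $\Lambda$ does not span this space, apply the induction hypothesis to $P\cap\operatorname{span}\Lambda$. Otherwise $TZ$ is spanned by $T\Lambda$ and is therefore rational. The induction hypothesis applies to the facets of $P$, so it remains to describe $\operatorname{cl}h(\operatorname{int}P\cap\Lambda)$.

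Let $M:=\operatorname{rat}(T(\operatorname{rec}P))$ and $H:=T^{-1}(\mathbb Z^p+M)$. We claim that
$$\operatorname{cl}h(\operatorname{int}P\cap\Lambda)=\operatorname{cl}h(\operatorname{int}P\cap H).\tag{4.3}$$
One inclusion follows from $\Lambda\subset H$. For the other, let $x\in\operatorname{int}P\cap H$, and choose $v\in\operatorname{rec}P$ with $\operatorname{rat}(Tv)=M$. By Lemma 2.3(ii), there are $t_k\ge0$ and $z_k\in\mathbb Z^p$ with $T(x+t_kv)-z_k\to0$. Lemma 2.3(i), applied to $TZ$, gives $z_k\in TZ$ for large $k$. Hence there are $e_k\to0$ with $x+e_k+t_kv\in\Lambda$.

These points lie in $\operatorname{int}P$ for large $k$. Since $h(P)$ is bounded, $h$ is constant in the direction $v$. Their images are thus $h(x+e_k)$, which tend to $h(x)$. This proves (4.3).

Finally, $P$ is the sum of a polytope and $\operatorname{rec}P$, so $TP$ meets only finitely many cosets $z+M$ with $z\in\mathbb Z^p$. The right-hand side of (4.3) is the union of the polyhedra $h(P\cap T^{-1}(z+M))$ over those cosets that meet $T(\operatorname{int}P)$. □

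**Theorem 4.2.** *For arbitrary real data, $S_w$ is locally polyhedral and* (1.5) *has the bounded weak sharp minimum property.*

*Proof.* Divide $\Gamma$ into polyhedra $\Gamma_i$ on which $f$ is affine. Apply Lemma 4.1 to $\Gamma_i\times C$ and the map $(x,c)\mapsto f(x)+c$. This shows that $U:=\operatorname{cl}(A+C)$ is locally polyhedral.

If $y\in\operatorname{int}U$, then $y-c\in U$ for some small $c\in\operatorname{int}C$. Hence $y\in U+\operatorname{int}C=A+\operatorname{int}C$. It follows that $\operatorname{int}U=A+\operatorname{int}C$. Thus $W=\operatorname{cl}(Y\setminus U)$ is locally polyhedral, and by (4.1) so is $S_w$.

Let $B$ be a bounded set containing a point of $S_w$. Let $\Gamma'$ and $E$ be the intersections of $\Gamma$ and $W$ with boxes so large that
$$d(x,\Gamma')=d(x,\Gamma),\qquad d(f(x),E)=d(f(x),W)\qquad\forall x\in B.$$
Then $f^{-1}(E)\cap\Gamma'\cap\Lambda$ is a nonempty subset of $S_w$. Apply Corollary 3.1 to $f$ and $(\Gamma',E,T)$. Since $d(f(x),W)\le d(f(x),V_w)$, we obtain (4.2) on $B$. □

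We say that the data are *rational* if $T$ is a rational matrix and the polyhedra making up $\operatorname{Gr}(f)$, $\Gamma$, and $C$ are given by inequalities with rational coefficients and right-hand sides.

**Theorem 4.3.** *Suppose that the data of* (1.5) *are rational. Then the following statements hold:*

(i) *the local weak sharp minimum property holds;*

(ii) *the global property holds if and only if $\lim_{d(x,S_w)\to\infty}R_w(x)=\infty$;*

(iii) *the global property holds if $f$ is affine and $\Gamma$ is a polyhedron.*

*Proof.* Use maximum norms. Then $S_w$, $V_w$, and the graphs of $d(\cdot,S_w)$ and $R_w$ are definable. So is the graph of the finite part of the nondecreasing function
$$\omega(t):=\sup\{d(x,S_w):R_w(x)\le t\},\qquad t\ge0.$$

(i) We first show that $\omega(t)\to0$ as $t\downarrow0$. Otherwise, for some $\varepsilon>0$, the closed definable set
$$Z_\varepsilon:=\{(x,t):\ d(x,S_w)\ge\varepsilon,\ R_w(x)\le t\}$$
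contains points $(x_k,t_k)$ with $1>t_k\to0$. We may assume that these points lie in one set of the form (2.3). Write $(x_k,t_k)=(z_k,0)+d_k$, with $z_k$ integer and $d_k\in D$. We may also assume that $d_k\to d$.

All the points $(z_1,0)+d_k$ belong to $Z_\varepsilon$, and hence so does their limit, whose last coordinate is $0$. Thus some $x$ satisfies $R_w(x)=0$ and $d(x,S_w)\ge\varepsilon$. But $R_w(x)=0$ means that $x\in\Gamma\cap\Lambda$ and $f(x)\in\operatorname{cl}V_w\subset W$. Then $x\in S_w$, a contradiction.

By Lemma 2.5, the part of the graph of $\omega$ in $[0,1)^2$ is a finite union of convex sets, hence of points and segments. So $\omega$ is affine on some interval $(0,\eta)$. Since its limit at $0$ is $0$, (i) follows.

(ii) Necessity is clear. If the limit condition holds, $\omega$ is finite everywhere. Decompose its graph as in Lemma 2.5. Every nonzero generator $w_j$ has a nonnegative first coordinate, because the graph lies over $[0,\infty)$. That coordinate cannot be zero, because $\omega$ is single valued. Hence $\omega(t)\le c(1+t)$ for some $c$. Together with (i), this proves (4.2) on $X$.

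(iii) We use the proximity argument of [5]. Write $\Gamma\cap f^{-1}(y)=\{u:Bu\le b(y)\}$, where $B$ is a fixed rational matrix with rows $B_i$. For each choice of signs $\sigma_i=\pm1$, fix finitely many generators $g_k$ of the rational cone $\{u:\sigma_iB_iu\ge0\ \forall i\}$, scaled so that $Tg_k\in\mathbb Z^p$.

Given $x$, choose $y\in V_w$ with $\|f(x)-y\|\le R_w(x)+1$, and choose $z\in S_w$ with $f(z)=y$. By Lemma 2.1, there is $\bar x\in\Gamma\cap f^{-1}(y)$ with $\|x-\bar x\|\le c(1+R_w(x))$, where $c$ does not depend on $x$ or $y$.

Write $z-\bar x=\sum_k\lambda_kg_k$ with $\lambda_k\ge0$, using the generators of one of the cones above, and put
$$z':=\bar x+\sum_k(\lambda_k-\lfloor\lambda_k\rfloor)g_k=z-\sum_k\lfloor\lambda_k\rfloor g_k.$$
Each $B_iz'$ lies between $B_i\bar x$ and $B_iz$, and $Tz'\in\mathbb Z^p$. Thus $z'$ is feasible and $f(z')=y$, so $z'\in S_w$. Since $\|z'-\bar x\|$ is bounded by a constant, the condition in (ii) holds. □

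Our last result shows that Theorem 4.1 does not extend to two objectives, and that Theorem 4.3 does not extend to real data. Let $\alpha>0$ be irrational and consider the linear problem
$$\begin{aligned}&\mathbb R^2_+-\min\ (\alpha x_1+x_2+x_3,\ -x_3)\\&\text{subject to}\quad x_1,x_2\ge0,\quad0\le x_3\le\alpha x_1+x_2,\quad(x_1,x_2)\in\mathbb Z^2.\end{aligned}\tag{4.4}$$
One may think of buying indivisible units of capacities $\alpha$ and $1$ and producing an amount $x_3$, with the aims of low cost and high output.

We use the maximum norm on $\mathbb R^3$ and the norm $\|y\|=\max\{|y_1+y_2|,|y_2|\}$ on the objective space. Define
$$\omega_\alpha(t):=\sup\{d(x,S_w):\ x\text{ feasible},\ d(f(x),V_w)\le t\}\qquad(t\ge0),$$
$$Q(t):=\min\{q\in\mathbb Z:\ q\ge1,\ d(q\alpha,\mathbb Z)\le t\}\qquad(t>0).$$
Since $\alpha$ is irrational, $Q(t)\to\infty$ as $t\downarrow0$. Recall that $\alpha$ is *badly approximable* if $\inf_{q\ge1}q\,d(q\alpha,\mathbb Z)>0$.

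**Theorem 4.4.** *For problem* (4.4)*, the following statements hold.*

(i) *$S_w=\operatorname{cl}S$ and $V_w=\operatorname{cl}V$. Hence the remaining statements apply equally to Pareto solutions and values.*

(ii) *For all sufficiently small $t>0$,*
$$\frac1{2Q(t)}\le\omega_\alpha(t)\le\frac4{Q(t)}.$$

(iii) *There is a modulus $\omega$ with $d(x,S_w)\le\omega(R_w(x))$ for all $x\in\mathbb R^3$.*

(iv) *Let $0<\gamma\le1$. There is $\tau>0$ such that*
$$d(x,S_w)\le\tau\big(R_w(x)^\gamma+R_w(x)\big)\qquad\forall x\in\mathbb R^3\tag{4.5}$$
*if and only if $\inf_{q\ge1}q^{1/\gamma}d(q\alpha,\mathbb Z)>0$. In particular,* (4.4) *has the global weak sharp minimum property if and only if $\alpha$ is badly approximable.*

*Proof.* List the numbers $\alpha j+l$, with $j,l\in\mathbb Z_+$, as $0=\delta_0<\delta_1<\cdots$, and put $\delta_{-1}:=0$. We call these numbers levels. They tend to infinity, and consecutive levels differ by at most $1$. Each level determines its pair $(j,l)$.

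A feasible point can therefore be recorded as $(\delta_i,u)$, where $u=x_3\in[0,\delta_i]$. The distance between the objective values of $(\delta_i,u)$ and $(\delta_k,u')$ is
$$\max\{|\delta_i-\delta_k|,\ |u-u'|\}.$$

(i) If a different feasible point $(\delta_k,u')$ dominates $(\delta_i,u)$, then $u'\ge u$ and $\delta_k+u'\le\delta_i+u$. This forces $k<i$ and $u\le u'\le\delta_{i-1}$. Strict domination also forces $u<\delta_{i-1}$.

Conversely, let $i\ge1$. If $u\le\delta_{i-1}$, then $(\delta_{i-1},u)$ dominates $(\delta_i,u)$. If $u<\delta_{i-1}$, then $(\delta_{i-1},u+\varepsilon)$ dominates it strictly for small $\varepsilon>0$. Thus
$$S=\{(0,0)\}\cup\{(\delta_i,u):\delta_{i-1}<u\le\delta_i\},\qquad S_w=\{(\delta_i,u):\delta_{i-1}\le u\le\delta_i\},\tag{4.6}$$
and (i) follows.

(ii) We need two classical gap estimates, of the kind underlying the three-distance theorem [18]. Take $t<1$ so small that $Q:=Q(t)$ satisfies $\alpha Q>3$. Let $a$ be the integer nearest to $Q\alpha$, and put $\theta:=|Q\alpha-a|\le t$. The minimality of $Q$ implies that $a$ and $Q$ are coprime.

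We also have $t\le1/Q$. This is clear if $Q=1$. Otherwise, Dirichlet's theorem gives $q\in[1,Q-1]$ with $d(q\alpha,\mathbb Z)\le1/Q$, while $d(q\alpha,\mathbb Z)>t$ by minimality.

For $1\le q<Q$, let $a'$ be the integer nearest to $q\alpha$. Then
$$1\le|qa-Qa'|\le q\theta+Q\,d(q\alpha,\mathbb Z)\le2Q\,d(q\alpha,\mathbb Z).$$
Consequently,
$$d(q\alpha,\mathbb Z)\ge\frac1{2Q}\qquad(1\le q<Q).\tag{4.7}$$

Next, every integer $\nu$ can be written as $ja+lQ$ with $0\le j<Q$ and $l\in\mathbb Z$. Then
$$\alpha j+l=\frac\nu Q+j\Big(\alpha-\frac aQ\Big).$$
The numbers attached in this way to consecutive values of $\nu$ differ by at most $1/Q+\theta\le2/Q$. Those which are at least $\alpha(Q-1)$ have $l\ge0$ and so are levels. Hence
$$\delta_k-\delta_{k-1}\le\frac2Q\qquad\text{whenever }\delta_k\ge\alpha(Q-1)+\frac2Q.\tag{4.8}$$

*Upper bound.* Let $x=(\delta_i,u)\notin S_w$ satisfy $d(f(x),V_w)\le t$. Choose $(\delta_k,u')\in S_w$ with $|\delta_i-\delta_k|\le t$ and $|u-u'|\le t$. By (4.6), $d(x,S_w)\le\delta_{i-1}-u$.

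If $k\ge i$, then $u'\ge\delta_{i-1}$, so $d(x,S_w)\le t$. If $k<i$, then
$$d(x,S_w)\le(\delta_i-\delta_k)+(\delta_k-u')+(u'-u)\le2t+\delta_k-\delta_{k-1}.\tag{4.9}$$
In this case $0<\delta_i-\delta_k\le t<1$. The coefficients of $\alpha$ in the two levels therefore differ by an integer $q\ge1$ with $d(q\alpha,\mathbb Z)\le t$. Thus $q\ge Q$, and so $\delta_i\ge\alpha Q$. Since $\alpha Q>3$, we get
$$\delta_k\ge\alpha Q-\frac1Q>\alpha(Q-1)+\frac2Q.$$
Now (4.8) and (4.9) give $d(x,S_w)\le4/Q$.

The two estimates ending with (4.9) did not use the smallness of $t$. We therefore also have
$$\omega_\alpha(t)\le2t+1\qquad\forall t\ge0.\tag{4.10}$$

*Lower bound.* Both $\alpha Q$ and $a$ are positive levels. Denote the smaller by $\delta_k$ and the larger by $\delta_i$. Write $\delta_{k-1}=\alpha j+l$. Then $j<Q$, because $\delta_{k-1}<\alpha Q$.

If $j\ge1$, the gap $\delta_k-\delta_{k-1}$ is congruent modulo $1$ to $(Q-j)\alpha$ or to $-j\alpha$. It is then at least $1/(2Q)$ by (4.7). If $j=0$, then $\delta_{k-1}\le a-1$, and the gap is at least $1-\theta\ge1/2$.

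Consider the feasible point $x=(\delta_i,\delta_{k-1})$. Since $(\delta_k,\delta_{k-1})\in S_w$, we have $d(f(x),V_w)\le\theta\le t$. A solution with the same integer coordinates as $x$ has third coordinate at least $\delta_{i-1}\ge\delta_k$. Every other solution is at distance at least $1$ from $x$. Therefore $d(x,S_w)\ge1/(2Q)$.

(iii) For (4.4), the cone $T(\operatorname{rec}\Gamma)=\mathbb R^2_+$ is rational. Apply Theorem 3.3 to the constraints alone, taking $F\equiv0$ and $E=\{0\}$. It shows that every $x\in\mathbb R^3$ is within a constant multiple of $R_w(x)$ of a feasible point. Since $f$ is Lipschitz, there is $c>0$ with
$$d(x,S_w)\le cR_w(x)+\omega_\alpha(cR_w(x))\qquad\forall x\in\mathbb R^3.\tag{4.11}$$
By (ii) and (4.10), the function $t\mapsto ct+\omega_\alpha(ct)$ is a modulus.

(iv) At feasible points, $R_w(x)=d(f(x),V_w)$. Together with (4.10) and (4.11), this shows that (4.5) is equivalent to $\omega_\alpha(t)=O(t^\gamma)$ as $t\downarrow0$. By (ii), it is thus equivalent to
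$$1/Q(t)=O(t^\gamma)\qquad(t\downarrow0).\tag{4.12}$$

Suppose that $d(q\alpha,\mathbb Z)\ge c\,q^{-1/\gamma}$ for some $c>0$ and all $q\ge1$. Then $t\ge c\,Q(t)^{-1/\gamma}$, which gives (4.12).

Conversely, suppose that $1/Q(t)\le c\,t^\gamma$ for $t<t_0$. Given $q\ge1$, put $t:=d(q\alpha,\mathbb Z)$. Since $Q(t)\le q$, either $t\ge t_0$ or $1/q\le c\,t^\gamma$. In both cases $q^{1/\gamma}t\ge\min\{t_0,c^{-1/\gamma}\}$. □

*Remark.* The irrationality exponent $\mu(\alpha)$ is the infimum of the numbers $\mu$ for which $\inf_{q\ge1}q^{\mu-1}d(q\alpha,\mathbb Z)>0$. By (iv), the supremum of the exponents $\gamma$ admissible in (4.5) is $1/(\mu(\alpha)-1)$, and no exponent is admissible when $\mu(\alpha)=\infty$. Standard facts of Diophantine approximation [3, 4] now give the following consequences.

- Every number in $(0,1]$ is the supremum of the admissible exponents for some $\alpha$.
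- For every quadratic irrational $\alpha$, problem (4.4) has the global weak sharp minimum property.
- For almost every $\alpha$ it does not, although (4.5) holds for all $\gamma<1$.
- For every irrational algebraic $\alpha$, Roth's theorem gives (4.5) for all $\gamma<1$.

We give no general criterion for the global property with several objectives and real data. For (4.4) with $\alpha=\sqrt[3]2$, deciding that property is already equivalent to the classical question of whether $\sqrt[3]2$ has bounded partial quotients.
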